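\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks[3]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\LARGE \bf The Optimal Linear Rate of Differentially Private Distributed Optimization with Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a differentially private gossip method can solve a smooth, strongly convex distributed optimization problem when local updates are allowed. Let $\kappa$ be the condition number of the local objectives, $\lambda$ the contraction factor of the mixing matrix, and $\chi=(1+\lambda)/(1-\lambda)$. The optimal convergence factor per communication round is exactly $\rho=(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$. We construct a tracking algorithm that broadcasts one vector per round and whose infinite transcript is purely differentially private under affine adjacency. It reaches any factor above $\rho$ with a fixed number of local gradient updates per round, and $\rho$ itself with a logarithmically growing number. We prove that no gossip method, private or not, does better. On hypercubes, even methods that forward all their stored vectors can improve the exponent by a factor of at most $1+1/(3(\kappa^2-1))$.
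\end{abstract}

\section{Introduction}

In distributed optimization, agents on a graph minimize the average of their objectives by exchanging messages with their neighbors. Gradient tracking solves smooth, strongly convex problems of this kind at a linear rate~\cite{nedic}. Every message, however, uses bandwidth and carries information about the objective of its sender. One therefore wants a method whose messages are differentially private (DP) and whose error shrinks as much as possible in each round.

Local updates trade computation for communication. They have been combined with primal-dual methods~\cite{proxskip,led,liu} and with gradient tracking~\cite{wang}. Building on~\cite{wang} and on the perturbation scheme of~\cite{ding}, Maithripala, Qiu, and Lin~\cite{source} studied private gradient tracking with one local update per round. They proved pure DP of the infinite transcript under affine adjacency, together with linear convergence in mean to a perturbed minimizer. The factor per round certified by their analysis is larger than $1-\kappa^{-2}$, where $\kappa$ is the condition number of the objectives.

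This leaves open what factor local updates can achieve. Without privacy, its order is known. If $\chi$ is the condition number of the network, then $\Theta(\sqrt{\kappa\chi})$ rounds per digit of accuracy are necessary and sufficient~\cite{scaman,kovalev}, but the constants in the two bounds differ. The best general factor that we can extract from published results is $1-1/\sqrt{\kappa\chi}$. It comes from running the triple momentum method~\cite{tmm} on the dual problem of~\cite{scaman}, with exact local minimizations. The smaller factor
\begin{equation}\label{eq:rho}
\rho:=\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}
\end{equation}
is familiar in two special cases. With exact averaging ($\chi=1$), it is the factor of Peaceman--Rachford splitting~\cite{giselsson,fedsplit}; lower bounds for that setting appear in~\cite{arjevani}. For quadratic objectives, it is the asymptotic factor of the heavy-ball method on the dual problem; see~\cite{ghadimi}. The heavy-ball method with that tuning can fail to converge on nonquadratic objectives~\cite{lessard}. Exact worst-case rates have also been studied for particular tracking algorithms~\cite{tian}.

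In this paper we show that \eqref{eq:rho} is the optimal factor of gossip methods for general objectives and all $\kappa$ and $\chi$, and that it can be attained with the privacy guarantee of~\cite{source}. As far as we know, both the upper and the lower bound are new even without privacy.

We draw on several existing ideas. The privacy mechanism is objective perturbation~\cite{chaudhuri}, a principle applied to distributed optimization in~\cite{nozari}; we claim no novelty for it. The algorithm was designed by viewing it as a linear system in feedback with the gradient~\cite{lessard} and choosing that system by analytic interpolation, in the spirit of~\cite{zhang,wu}. Its mixing step is a second-order diffusion~\cite{muthu}. The lower bounds use chain-structured quadratics, as do those in~\cite{nesterov,arjevani,scaman}, but new instances are needed to obtain the exact exponent.

The paper makes the following contributions.
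\begin{enumerate}
\item For all $\kappa$ and $\chi$, no gossip method has a factor below $\rho$, however many local updates it performs and however many vectors it sends per round (Theorem~\ref{thm:gossip}). On hypercubes, almost the same bound holds for the larger class of message-passing methods (Theorem~\ref{thm:cube}).
\item We give a tracking algorithm that sends one vector per round and whose factor approaches $\rho$ exponentially fast in the number of local gradient updates (Theorem~\ref{thm:conv}). For large $\kappa\chi$, this halves the number of rounds per digit required by the factor $1-1/\sqrt{\kappa\chi}$.
\item The algorithm is purely DP over an infinite horizon, and its limit is perturbed by less noise than the limit in~\cite{source} at the same certified budget. Theorem~\ref{thm:main} combines these statements into a rate-optimal counterpart of~\cite[Theorems 2 and 3]{source}.
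\end{enumerate}

\section{Problem Formulation and Preliminaries}

A set $\mathcal V$ of $n$ agents, joined by a connected undirected graph, seeks the minimizer $x^\star$ of
\[
f(x):=\frac1n\sum_{i\in\mathcal V}f_i(x),\qquad x\in\R^d,
\]
where $f_i$ is known to agent $i$ alone. The assumptions are those of~\cite{source}. Vector norms are Euclidean and matrix norms are spectral.

\begin{assumption}\label{ass:f}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.
\end{assumption}

\begin{assumption}\label{ass:W}
The matrix $W=[w_{ij}]$ is symmetric, doubly stochastic, and compatible with the graph. With $J:=\one\one^{\rm T}/n$, it satisfies $\|W-J\|\le\lambda$ for a given $\lambda\in[0,1)$.
\end{assumption}

We set $\kappa:=L/\mu$ and $\chi:=(1+\lambda)/(1-\lambda)$, and define $\rho\in(0,1)$ by \eqref{eq:rho}. An iterate written without an agent index is the stacked vector in $\R^{nd}$, on which $W$ acts as $W\otimes I_d$. A bar denotes the average over the agents.

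Given perturbations $\nu_i\in\R^d$, let
\begin{equation}\label{eq:limit}
x^\infty:=\operatorname*{argmin}_x\sum_i\bigl(f_i(x)+\langle\nu_i,x\rangle\bigr).
\end{equation}
The limit in~\cite{source} has this form, with $\nu_i$ the total noise that agent $i$ adds to its tracker. We measure the size of an instance by
\begin{equation}\label{eq:size}
D_\nu^2:=\kappa\|x^\infty\|^2+\frac1{n\mu^2}\sum_i\|\nabla f_i(x^\infty)+\nu_i\|^2,
\end{equation}
and write $D_0$ for its value at $\nu=0$, where $x^\infty=x^\star$.

\subsection{Differential Privacy}

We adopt the two definitions used in~\cite{source}.

\begin{definition}\label{def:adj}
Instances $\mathcal P$ and $\mathcal P'$ are adjacent at agent $i$ if their only difference is that $f_i'(x)=f_i(x)+a_i^{\rm T}x+b_i$, where $\|a_i\|\le\delta_i$ and $b_i\in\R$.
\end{definition}

\begin{definition}
Write $\mathcal M(\mathcal P)$ for the infinite sequence of all transmitted messages. An algorithm is $\epsilon_i$-DP at agent $i$ if
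\[
\Pr[\mathcal M(\mathcal P)\in\mathcal O]\le e^{\epsilon_i}\Pr[\mathcal M(\mathcal P')\in\mathcal O]
\]
for all measurable $\mathcal O$ and all $\mathcal P,\mathcal P'$ adjacent at agent $i$.
\end{definition}

\subsection{Communication Models}

A lower bound requires some restriction on the messages, since a real number can encode a whole objective. We use two models of the usual linear-span type, extended to allow privacy noise.

\begin{definition}\label{def:model}
A \emph{gossip method} keeps a list of stacked vectors, initially containing only zero. Before the first round and between rounds, it may append finitely many vectors, each of which is
\begin{enumerate}
\item a linear combination of listed vectors, with scalar coefficients;
\item an integrable, zero-mean random perturbation; or
\item for a listed $v$, the vector with blocks $\nabla f_i(v_i)$, or the vector whose blocks $u_i$ solve $\alpha\nabla f_i(u_i)+\beta u_i=v_i$, for scalars $\alpha,\beta$ that make the solutions unique.
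\end{enumerate}
In a communication round, it appends $Wv$ for every listed $v$. Its estimate $x^R$ is any vector listed after at most $R$ rounds. The operations and scalars may be random and may depend on the instance in any way, but they are independent of the perturbations.

A \emph{message-passing method} is defined in the same way, except that each agent keeps its own list of vectors in $\R^d$, chooses its own operations and scalars, and in each round receives the entire lists of its neighbors.
\end{definition}

The third operation includes proximal steps and exact local minimization. Gossip methods include the algorithm of~\cite{source} with any number of local updates, and the decentralized exact-gradient and dual methods of~\cite{proxskip,led,scaman,kovalev}. Message-passing methods correspond to the black-box procedures of~\cite{scaman} with free local computation.

\section{Communication Limits of Methods with Local Updates}

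We first identify the factor that no amount of local computation can improve. In this section, $x^\infty$ is given by \eqref{eq:limit} for any integrable, zero-mean $\nu$ that is independent of the operations and scalars of the method. The choice $\nu=0$ is allowed. Our instances are quadratic, so the noise can be removed by averaging.

\begin{lemma}\label{lem:noise}
Suppose that all $f_i$ are quadratic. In either model, let $x^{R,0}$ be the estimate obtained from the same operations and scalars when every perturbation is set to zero. Then
\[
\E\|x_i^R-x^\infty\|\ge\E\|x_i^{R,0}-x^\star\|,\qquad i\in\mathcal V.
\]
\end{lemma}

\begin{proof}
Condition on the operations and scalars. Each operation is then affine, so $x_i^R$ has conditional mean $x_i^{R,0}$. The point $x^\infty$ is affine in $\nu$ and has conditional mean $x^\star$. Jensen's inequality gives the claim.
\end{proof}

\begin{theorem}\label{thm:gossip}
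For all $0<\mu<L$, $\lambda\in[0,1)$, and $R\ge0$, there is a quadratic instance satisfying Assumptions~\ref{ass:f} and~\ref{ass:W}, with $D_0>0$, on which every gossip method obeys
\begin{equation}\label{eq:lower}
\E\|x_i^R-x^\infty\|\ge\frac{1-\rho}{\sqrt{8\kappa}}\,D_0\,\rho^{R+1},\qquad i\in\mathcal V.
\end{equation}
\end{theorem}

\begin{proof}
We construct a linearly constrained quadratic whose solution decays at rate $\rho$, and then realize it on a network.

\emph{The constrained problem.} Let $N:=R+1$, $d:=2N+2$, and $\gamma:=1/\chi$. Write $z\in\R^d$ as $(\xi_\ell,\eta_\ell)_{\ell=0}^N$, and call $\ell$ the level of these two coordinates. Let $A$ be diagonal, with entries $\mu$ on the $\xi_\ell$ and $L$ on the $\eta_\ell$. Define $B:\R^d\to\R^N$ by
\[
(Bz)_\ell:=\frac{\xi_{\ell-1}-\xi_\ell}2-\sqrt\gamma\,\frac{\eta_{\ell-1}+\eta_\ell}2,\quad 1\le\ell\le N.
\]
The matrix $BB^{\rm T}$ is tridiagonal, with diagonal entries $(1+\gamma)/2$ and off-diagonal entries $-(1-\gamma)/4$. By Gershgorin's theorem, its eigenvalues lie in $[\gamma,1]$. Hence
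\[
M:=I-(1+\lambda)B^{\rm T}B=P+\sum_{k=1}^N\omega_kq_kq_k^{\rm T},
\]
where $P$ is the orthogonal projector onto $\ker B$, the $q_k$ form an orthonormal basis of $(\ker B)^\perp$, and $|\omega_k|\le\lambda$.

Put $\pi_\ell:=\rho^\ell-\rho^{2N+2-\ell}$ for $0\le\ell\le N+1$, so that $\pi_{N+1}=0$. Define $z^\star$ by
\[
\mu\xi_\ell^\star:=\pi_\ell-\pi_{\ell+1},\qquad
L\eta_\ell^\star:=\sqrt\gamma\,(\pi_\ell+\pi_{\ell+1}).
\]
Both $t=\rho$ and $t=1/\rho$ solve $(1-t)^2/\mu=\gamma(1+t)^2/L$. Therefore $Bz^\star=0$. Let $c$ have entries $(\pi_0,\sqrt\gamma\pi_0)$ at level $0$ and vanish elsewhere. Comparing coordinates gives
\begin{equation}\label{eq:kkt}
Az^\star-c=-2B^{\rm T}(\pi_1,\ldots,\pi_N)^{\rm T}.
\end{equation}

\emph{The network.} Let $\mathcal V:=\{-1,1\}^N$. For $i,j\in\mathcal V$, set
\begin{gather*}
w_{ij}:=\prod_{k=1}^N\frac{1+\omega_ki_kj_k}2,\qquad
O_i:=P+\sum_{k=1}^Ni_kq_kq_k^{\rm T},\\
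f_i(x):=\tfrac12\langle O_ix,AO_ix\rangle-\langle c,O_ix\rangle.
\end{gather*}
The matrix $W$ is a tensor product of positive, symmetric, stochastic $2\times2$ matrices with eigenvalues $1$ and $\omega_k$, so Assumption~\ref{ass:W} holds. Each $O_i$ is symmetric and orthogonal, so Assumption~\ref{ass:f} holds. Using $\sum_jw_{ij}j_k=\omega_ki_k$ and $O_i^2=I$, we obtain
\begin{equation}\label{eq:intertwine}
\sum_jw_{ij}O_jz=O_iMz,\quad
\nabla f_i(O_iz)=O_i(Az-c).
\end{equation}
Since $O_iz^\star=z^\star$ and the $O_i$ average to $P$, \eqref{eq:kkt} gives $\nabla f(z^\star)=P(Az^\star-c)=0$. Thus $x^\star=z^\star$.

\emph{The error.} Set all perturbations to zero. We claim that, after $r$ rounds, every listed vector has the form $(O_iz)_{i\in\mathcal V}$ with $z$ supported on levels $0,\ldots,r$. Linear combinations preserve this property. By \eqref{eq:intertwine}, the third operation replaces $z$ by $Az-c$ or $(\alpha A+\beta I)^{-1}(z+\alpha c)$, which reaches no higher level. A round replaces $z$ by $Mz$, which reaches at most one more level. This proves the claim.

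Level $N$ is not reached in $R$ rounds, and
\[
\mu\xi_\ell^\star=(1-\rho)(\rho^\ell+\rho^{2N+1-\ell}).
\]
Consequently,
\begin{equation}\label{eq:tail}
\|x_i^{R,0}-x^\star\|=\|z-z^\star\|\ge\xi_N^\star\ge(1-\rho)\rho^N/\mu.
\end{equation}
To bound $D_0$, sum geometric series and use $0\le\pi_\ell\le\rho^\ell$:
\[
\mu^2\|\xi^\star\|^2\le2\,\frac{1-\rho}{1+\rho}\le2,\quad
L^2\|\eta^\star\|^2\le\gamma\,\frac{1+\rho}{1-\rho}\le\kappa.
\]
The vector $Az^\star-c$ agrees with $Az^\star$ above level $0$, and its part at level $0$ has squared norm $(1+\gamma)\pi_1^2\le2$. It follows that
\begin{align*}
\mu^2D_0^2&=\kappa\mu^2\|z^\star\|^2+\|Az^\star-c\|^2\\
&\le(2\kappa+1)+(\kappa+4)\le8\kappa.
\end{align*}
Together with \eqref{eq:tail} and Lemma~\ref{lem:noise}, this proves \eqref{eq:lower}.
\end{proof}

The preceding proof uses the fact that the agents communicate only through $W$. The next result shows that, on a standard family of graphs, removing this restriction gains very little. Give the $m$-dimensional hypercube the weight $1/(m+1)$ on each edge and each diagonal entry. The eigenvalues of $W$ are $1-2k/(m+1)$ for $0\le k\le m$. Thus $\lambda=(m-1)/(m+1)$ and $\chi=m$.

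\begin{theorem}\label{thm:cube}
Consider this network for any $m\ge1$, and define $\vartheta>0$ by $(\cosh\vartheta)^m=(\kappa+1)/(\kappa-1)$. For every $R\ge0$, there are quadratic objectives satisfying Assumption~\ref{ass:f}, with $D_0>0$, on which every message-passing method obeys
\begin{equation}\label{eq:cube}
\E\|x_i^R-x^\infty\|\ge\frac{\sqrt{1-e^{-2\vartheta}}}{\kappa}\,D_0\,e^{-\vartheta(R+2m)}
\end{equation}
for all $i\in\mathcal V$. Moreover,
\begin{equation}\label{eq:ratio}
\vartheta\le\Bigl(1+\frac1{3(\kappa^2-1)}\Bigr)\ln\frac1\rho.
\end{equation}
\end{theorem}

\begin{proof}
Let $t:=e^{-\vartheta}$ and $N:=R+2m$. For $i\in\{-1,1\}^m$, put $g_i:=\sum_ki_k$. Index the coordinates by $(\ell,+)$ and $(\ell,-)$ for integers $|\ell|\le N$, and define
\begin{align*}
f_i(x):={}&\frac\mu2\|x\|^2-\langle c,x\rangle\\
&+\frac{L-\mu}4\sum_\ell\bigl(x_{\ell,+}-x_{\ell+g_i,-}\bigr)^2.
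\end{align*}
The sum runs over those $\ell$ for which both coordinates exist. These pairs are disjoint, so the Hessian $A_i$ has eigenvalues in $\{\mu,L\}$. Let $\bar A$ be the average Hessian, and choose $c:=\bar Ax^\star$, where
\[
x^\star_{\ell,\pm}:=t^{N-\ell}+t^{N+\ell}.
\]
Then $x^\star$ is the minimizer of $f$. The average of $t^{\pm g_i}$ over the agents is $(\cosh\vartheta)^m$. Hence, for $|\ell|\le N-m$,
\[
c_{\ell,\pm}=\Bigl[\mu+\frac{L-\mu}2\bigl(1-(\cosh\vartheta)^m\bigr)\Bigr]x^\star_{\ell,\pm}=0.
\]

Define the coordinate sets
\[
S_i^r:=\{(\ell,\pm):|\ell\pm g_i/2|>N-3m/2-r\}.
\]
The support of $c$ lies in $S_i^0$. Two coordinates paired in $f_i$ have the same value of $\ell\pm g_i/2$, so the noise-free local operations of agent $i$ preserve support in $S_i^r$. Neighbors satisfy $|g_i-g_j|=2$, so $S_j^r\subseteq S_i^{r+1}$. By induction, $x_i^{R,0}$ is supported in $S_i^R$.

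Since $|g_i|\le m$, this set contains neither $(0,+)$ nor $(0,-)$. Therefore $\|x_i^{R,0}-x^\star\|\ge\sqrt8\,t^N$. On the other hand, $\|x^\star\|^2\le8/(1-t^2)$ and
\[
\|\nabla f_i(x^\star)\|=\|(A_i-\bar A)x^\star\|\le(L-\mu)\|x^\star\|.
\]
Thus $D_0^2\le(\kappa+(\kappa-1)^2)\|x^\star\|^2\le8\kappa^2/(1-t^2)$. Lemma~\ref{lem:noise} now gives \eqref{eq:cube}.

For \eqref{eq:ratio}, put $\vartheta_0:=\ln(1/\rho)$. We may assume $\vartheta\ge\vartheta_0$. We have
\[
\ln\cosh\vartheta_0=\ln\frac{\kappa m+1}{\kappa m-1}\ge\frac2{\kappa m}.
\]
As $\ln\cosh$ is convex and vanishes at zero,
\[
\frac\vartheta{\vartheta_0}\le\frac{\ln\cosh\vartheta}{\ln\cosh\vartheta_0}
\le\frac\kappa2\ln\frac{\kappa+1}{\kappa-1}
=\sum_{j\ge0}\frac{\kappa^{-2j}}{2j+1}.
\]
The last sum is at most $1+1/(3(\kappa^2-1))$.
\end{proof}

\section{Rate-Optimal Differentially Private Tracking Algorithm}

We now construct a private method that meets these limits. Besides $\rho$, it uses the constants
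\[
\theta:=\frac{\sqrt\kappa-\sqrt\chi}{\sqrt\kappa+\sqrt\chi},\quad
K:=\frac{1+|\theta|}{1-|\theta|}=\frac{\max\{\kappa,\chi\}}{\sqrt{\kappa\chi}}.
\]
The map $t\mapsto(1+t)/(1-t)$ sends $\rho$ to $\sqrt{\kappa\chi}$ and $\theta$ to $\sqrt{\kappa/\chi}$. Taking the product and the quotient of these two numbers gives
\begin{equation}\label{eq:param}
\frac{\rho+\theta}{1+\theta\rho}=\frac{\kappa-1}{\kappa+1},\qquad
\frac{\rho-\theta}{1-\theta\rho}=\lambda.
\end{equation}
In particular, $\rho+\theta>0$.

\subsection{Private Tracking with Local Updates}

Before the first round, each agent independently draws a secret vector $\nu_i\in\R^d$ with density proportional to
\begin{equation}\label{eq:noise}
\exp(-\epsilon_i\|\nu_i\|/\delta_i).
\end{equation}
It then accesses its objective only through the scaled gradient step
\[
\Phi_i(u):=\frac{(L+\mu)u-2(\nabla f_i(u)+\nu_i)}{L-\mu}.
\]
Let $\Phi$ be the corresponding blockwise map on stacked vectors.

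Agent $i$ keeps an estimate $x_i^r$, a moving average $h_i^r$ of its gradient steps, and a tracking variable $y_i^r$. With $\phi^r:=\Phi(x^r)$, the linear part of the algorithm is
\begin{align}
v^r&=(1-\theta\rho)Wy^{r-1},\label{eq:v}\\
s^r&=\frac{\rho+\theta}{1-\rho^2}\bigl[v^r-\rho(\rho-\theta)y^{r-2}\bigr]-\theta h^{r-1},\label{eq:s}\\
h^r&=\rho^2h^{r-1}+(1-\rho^2)\phi^r,\label{eq:h}\\
y^r&=v^r+\theta\rho\,y^{r-2}+h^r-h^{r-1}.\label{eq:y}
\end{align}
The estimate $x_i^r$ results from $\tau_r$ local updates $u\leftarrow s_i^r+\theta\Phi_i(u)$. Each of them is a gradient step on an auxiliary local function with condition number at most $K$. Algorithm~\ref{alg} gives the order of the operations.

\begin{algorithm}[t]
\caption{Rate-Optimal Private Tracking}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mu,L,\lambda$, privacy parameters $\epsilon_i,\delta_i>0$, and numbers of local updates $\tau_r\ge1$.
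\STATE Agent $i$ draws $\nu_i$ from \eqref{eq:noise} and sets $x_i^{-1}=h_i^{-1}=y_i^{-1}=y_i^{-2}=0$.
\FOR{$r=0,1,2,\ldots$, at every agent $i$,}
\STATE Compute $v_i^r$ and $s_i^r$ from \eqref{eq:v} and \eqref{eq:s}.
\STATE \textbf{Local updates:} starting from $u=x_i^{r-1}$, apply $u\leftarrow s_i^r+\theta\Phi_i(u)$ a total of $\tau_r$ times. Set $x_i^r=u$.
\STATE Compute $h_i^r$ and $y_i^r$ from \eqref{eq:h} and \eqref{eq:y}.
\STATE \textbf{Communication:} send $y_i^r$ to the neighbors.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is a gossip method, and $x^r$ is available after $r$ rounds. When $\kappa=\chi$, we have $\theta=0$ and one gradient evaluation per round suffices.

\subsection{Tracking Relation and Limiting Point}

Averaging \eqref{eq:y} over the agents shows that $\bar y^r+\theta\rho\bar y^{r-1}-\bar h^r$ does not depend on $r$. By the initialization,
\begin{equation}\label{eq:track}
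\bar y^r+\theta\rho\,\bar y^{r-1}=\bar h^r,\qquad r\ge-1.
\end{equation}
With $x^\infty$ from \eqref{eq:limit}, define
\begin{gather*}
h_i^\infty=\phi_i^\infty:=\Phi_i(x^\infty),\qquad y_i^\infty:=\frac{x^\infty}{\rho+\theta},\\
v_i^\infty:=(1-\theta\rho)y_i^\infty,\qquad s_i^\infty:=x^\infty-\theta\Phi_i(x^\infty).
\end{gather*}
Substitution shows that these constant sequences satisfy \eqref{eq:v}--\eqref{eq:y}. The optimality condition for \eqref{eq:limit} gives $\bar h^\infty=\frac{\kappa+1}{\kappa-1}x^\infty$. By the first identity in \eqref{eq:param}, they satisfy \eqref{eq:track} as well.

\section{Convergence Analysis}

We fix a realization of $\nu$ and argue deterministically. The main step is an exact energy identity for the linear part of the algorithm.

\subsection{Error Variables and Energy}

A tilde denotes the deviation from the limiting value, as in $\tilde y^r:=y^r-y^\infty$ and $\tilde x^r:=x^r-\one\otimes x^\infty$. By linearity, the deviations satisfy \eqref{eq:v}--\eqref{eq:track}. Define
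\begin{gather*}
Q(a,b):=\lambda\|a\|^2-2\langle a,Wb\rangle+\lambda\|b\|^2,\\
Q^r:=Q(\tilde y^r,\rho\tilde y^{r-1}),\\
V^r:=\frac{\|\tilde h^r\|^2}{1-\rho^2}+\frac{(\rho+\theta)(1-\theta\rho)}{(1-\rho^2)^2}\,Q^r.
\end{gather*}
The form $Q$ is indefinite on consensus vectors. The tracking relation compensates for this.

\begin{lemma}\label{lem:pos}
Under Assumptions~\ref{ass:f} and~\ref{ass:W}, the map $\Phi$ is nonexpansive, and $V^r\ge0$ whenever \eqref{eq:track} holds.
\end{lemma}

\begin{proof}
Let $e=u-u'$ and $g=\nabla f_i(u)-\nabla f_i(u')$. By~\cite[Theorem 2.1.12]{nesterov},
\[
(L+\mu)\langle g,e\rangle\ge\mu L\|e\|^2+\|g\|^2.
\]
This is equivalent to $\|(L+\mu)e-2g\|\le(L-\mu)\|e\|$, which proves the first claim.

The consensus subspace and its orthogonal complement are invariant under $W$, so $V^r$ is the sum of their contributions. On the complement, $Q(a,b)\ge\lambda(\|a\|-\|b\|)^2\ge0$.

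Now let $a$ and $b$ be the consensus components of $\tilde y^r$ and $\rho\tilde y^{r-1}$. By \eqref{eq:track}, the consensus component of $\tilde h^r$ is $a+\theta b$. Since $\lambda(1-\theta\rho)=\rho-\theta$, the consensus contribution to $(1-\rho^2)^2V^r$ is
\begin{align}
&(1-\rho^2)\|a+\theta b\|^2+(\rho^2-\theta^2)(\|a\|^2+\|b\|^2)\nonumber\\
&\qquad-2(\rho+\theta)(1-\theta\rho)\langle a,b\rangle\nonumber\\
&\quad=(1-\theta^2)\|a-\rho b\|^2,\label{eq:square}
\end{align}
which is nonnegative.
\end{proof}

\subsection{One-Round Energy Identity}

\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{ass:f} and~\ref{ass:W}, for every $r\ge0$,
\begin{gather}
V^r=\rho^2V^{r-1}+\|\tilde\phi^r\|^2-\|\tilde s^r+\theta\tilde\phi^r\|^2,\label{eq:energy}\\
\|\tilde s^r\|^2\le(1-\theta^2)\rho^2V^{r-1}.\label{eq:sbound}
\end{gather}
\end{lemma}

\begin{proof}
Put $a:=\rho(\tilde\phi^r-\tilde h^{r-1})$ and $b:=\tilde s^r+\theta\tilde\phi^r$. Expanding the square of the convex combination \eqref{eq:h} gives
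\begin{equation}\label{eq:first}
\frac{\|\tilde h^r\|^2-\rho^2\|\tilde h^{r-1}\|^2}{1-\rho^2}=\|\tilde\phi^r\|^2-\|a\|^2.
\end{equation}
By \eqref{eq:h} and \eqref{eq:y},
\[
(1-\rho^2)(\tilde\phi^r-\tilde h^{r-1})=\tilde y^r-\tilde v^r-\theta\rho\tilde y^{r-2}.
\]
Combining this with \eqref{eq:s}, we obtain
\begin{align*}
(1-\rho^2)a&=\rho\tilde y^r-\rho\tilde v^r-\theta\rho^2\tilde y^{r-2},\\
(1-\rho^2)b&=\theta\tilde y^r+\rho\tilde v^r-\rho^3\tilde y^{r-2}.
\end{align*}
In view of \eqref{eq:param} and \eqref{eq:v}, the sum and the difference are
\begin{align*}
a+b&=\frac{\rho+\theta}{1-\rho^2}\bigl[\tilde y^r-\rho^2\tilde y^{r-2}\bigr],\\
a-b&=\frac{1-\theta\rho}{1-\rho^2}\bigl[\lambda(\tilde y^r+\rho^2\tilde y^{r-2})-2\rho W\tilde y^{r-1}\bigr].
\end{align*}
As $W$ is symmetric, the inner product of the two brackets is
\begin{align*}
&\lambda\|\tilde y^r\|^2-\lambda\rho^4\|\tilde y^{r-2}\|^2-2\rho\langle\tilde y^r,W\tilde y^{r-1}\rangle\\
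&\qquad+2\rho^3\langle\tilde y^{r-1},W\tilde y^{r-2}\rangle=Q^r-\rho^2Q^{r-1}.
\end{align*}
Hence
\[
\frac{(\rho+\theta)(1-\theta\rho)}{(1-\rho^2)^2}(Q^r-\rho^2Q^{r-1})=\|a\|^2-\|b\|^2.
\]
Adding \eqref{eq:first} proves \eqref{eq:energy}.

Neither this computation nor the derivation of \eqref{eq:track} used the relation $\phi^r=\Phi(x^r)$, and $s^r$ does not depend on $\phi^r$. Therefore \eqref{eq:energy} and $V^r\ge0$ remain true if step $r$ is carried out with an arbitrary vector in place of $\tilde\phi^r$. Choosing $\theta\tilde s^r/(1-\theta^2)$ yields
\[
0\le\rho^2V^{r-1}-\|\tilde s^r\|^2/(1-\theta^2),
\]
which is \eqref{eq:sbound}.
\end{proof}

If the local updates were run to their fixed point, we would have $\tilde s^r+\theta\tilde\phi^r=\tilde x^r$. Nonexpansiveness and \eqref{eq:energy} would then give $V^r\le\rho^2V^{r-1}$. It remains to account for stopping after $\tau_r$ updates.

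\subsection{Pathwise and Mean-Square Convergence}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{ass:f} and~\ref{ass:W} hold, and put $C_0:=2\sqrt{\max\{\kappa,\chi\}}/(\kappa-1)$. For every realization of $\nu$ and every $r\ge0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:path}
\frac{\|x^r-\one\otimes x^\infty\|}{\sqrt n}\le C_0D_\nu\prod_{j=0}^r\bigl(\rho+4K|\theta|^{\tau_j}\bigr).
\end{equation}
Moreover, with $\sigma_\nu^2:=\E\|\nu\|^2/n$,
\begin{equation}\label{eq:Dnu}
(\E D_\nu^2)^{1/2}\le D_0+3\kappa\sigma_\nu/\mu.
\end{equation}
\end{theorem}

\begin{proof}
Define $E_r:=\max\{\sqrt{KV^r},\|\tilde x^r\|\}$. Fix $r\ge0$, and abbreviate $E:=E_{r-1}$ and $\zeta:=|\theta|^{\tau_r}$.

The map $T(u):=s^r+\theta\Phi(u)$ is a contraction with factor $|\theta|$. Let $z$ be its fixed point and put $\tilde z:=z-\one\otimes x^\infty$. The definition of $s^\infty$ gives $\|\tilde z\|\le\|\tilde s^r\|+|\theta|\|\tilde z\|$. By \eqref{eq:sbound},
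\[
\|\tilde z\|\le\frac{\|\tilde s^r\|}{1-|\theta|}\le\rho\sqrt{KV^{r-1}}\le\rho E.
\]
Thus $\|x^{r-1}-z\|\le2E$. The vectors $e:=x^r-z$ and $e':=T(x^r)-z$ consequently have norm at most $2\zeta E$. In particular,
\begin{equation}\label{eq:xstep}
\|\tilde x^r\|\le(\rho+2\zeta)E.
\end{equation}
We have $\|\tilde\phi^r\|\le\|\tilde x^r\|=\|\tilde z+e\|$ and $\tilde s^r+\theta\tilde\phi^r=\tilde z+e'$. Hence \eqref{eq:energy} gives
\begin{align*}
KV^r&\le\rho^2E^2+K\bigl(2\langle\tilde z,e-e'\rangle+\|e\|^2\bigr)\\
&\le(\rho^2+8K\rho\zeta+4K\zeta^2)E^2\\
&\le(\rho+4K\zeta)^2E^2,
\end{align*}
where we used $K\ge1$. Together with \eqref{eq:xstep}, this shows that $E_r\le(\rho+4K|\theta|^{\tau_r})E_{r-1}$.

We next bound $E_{-1}$. The vectors $\tilde y^{-1}=\tilde y^{-2}=-y^\infty$ are consensus vectors. The component of $\tilde h^{-1}$ orthogonal to consensus has blocks $2(\nabla f_i(x^\infty)+\nu_i)/(L-\mu)$. By \eqref{eq:square},
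\begin{align*}
V^{-1}&=\frac{n(1-\theta^2)\|x^\infty\|^2}{(\rho+\theta)^2}
+\frac{4\sum_i\|\nabla f_i(x^\infty)+\nu_i\|^2}{(L-\mu)^2(1-\rho^2)}\\
&=\frac{(\sqrt{\kappa\chi}+1)^2}{\sqrt{\kappa\chi}\,(\kappa-1)^2}\,nD_\nu^2
\le\frac{4\sqrt{\kappa\chi}}{(\kappa-1)^2}\,nD_\nu^2.
\end{align*}
Thus $KV^{-1}\le nC_0^2D_\nu^2$. Also, $\|\tilde x^{-1}\|^2\le nD_\nu^2/\kappa\le nC_0^2D_\nu^2$. This proves \eqref{eq:path}.

Finally, $\nabla f(x^\infty)=-\bar\nu$, so strong convexity gives
\begin{equation}\label{eq:shift}
\|x^\infty-x^\star\|\le\frac{\|\bar\nu\|}\mu\le\frac{\|\nu\|}{\mu\sqrt n}.
\end{equation}
The triangle inequality in \eqref{eq:size} and the Lipschitz bound then yield
\[
D_\nu\le D_0+(\sqrt\kappa+\kappa+1)\frac{\|\nu\|}{\mu\sqrt n},
\]
from which \eqref{eq:Dnu} follows.
\end{proof}

The proof does not use the signs of the entries of $W$. If the eigenvalues of $W$ other than $1$ are known to lie in $[\lambda_-,\lambda_+]$, one may therefore run the algorithm with $(W-cI)/(1-c)$, where $c=(\lambda_-+\lambda_+)/2$. The theorem then holds with $\chi=(1-\lambda_-)/(1-\lambda_+)$.

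\section{Differential-Privacy Analysis}

We consider an observer who knows $W$ and all parameters and sees the whole transcript $\mathcal M(\mathcal P)=(y^r)_{r\ge0}$.

\subsection{Privacy of the Infinite Transcript}

An affine change of $f_i$ has the same effect as a shift of $\nu_i$. The objective-perturbation argument of~\cite{chaudhuri} therefore covers all rounds at once.

\begin{theorem}\label{thm:dp}
Let Assumptions~\ref{ass:f} and~\ref{ass:W} hold. For every sequence $(\tau_r)$ fixed in advance, Algorithm~\ref{alg} is $\epsilon_i$-DP at every agent $i$. In addition,
\begin{equation}\label{eq:accuracy}
\E\|x^\infty-x^\star\|^2\le\frac{d(d+1)}{n^2\mu^2}\sum_i\frac{\delta_i^2}{\epsilon_i^2}.
\end{equation}
\end{theorem}

\begin{proof}
Each message is a continuous function of $\nu$, so the transcript is a measurable function $\mathcal T_{\mathcal P}(\nu)$. Let $\mathcal P'$ be as in Definition~\ref{def:adj}, and let $a\in\R^{nd}$ have block $a_i$ at agent $i$ and zeros elsewhere. Since $f_i$ enters only through $\nabla f_i+\nu_i$, we have $\mathcal T_{\mathcal P'}(\nu)=\mathcal T_{\mathcal P}(\nu+a)$.

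Let $\psi$ be the joint density of $\nu$, and put $S:=\mathcal T_{\mathcal P}^{-1}(\mathcal O)$. By \eqref{eq:noise} and the triangle inequality, $\psi(u)\le e^{\epsilon_i}\psi(u-a)$ for all $u$. Hence
\begin{align*}
\Pr[\mathcal M(\mathcal P)\in\mathcal O]&=\int_S\psi(u)\,du\le e^{\epsilon_i}\int_S\psi(u-a)\,du\\
&=e^{\epsilon_i}\Pr[\mathcal M(\mathcal P')\in\mathcal O].
\end{align*}

The norm $\|\nu_i\|$ has a gamma distribution with shape $d$ and scale $\delta_i/\epsilon_i$. Thus $\E\|\nu_i\|^2=d(d+1)\delta_i^2/\epsilon_i^2$. The $\nu_i$ are independent and have zero mean, so \eqref{eq:accuracy} follows from \eqref{eq:shift}.
\end{proof}

\subsection{Joint Guarantee and Interpretation}

Fix $\mu$, $L$, and $\lambda$. We say that a method \emph{has factor} $p\in(0,1)$ if, on every instance satisfying Assumptions~\ref{ass:f} and~\ref{ass:W} and for all $r\ge0$,
\begin{equation}\label{eq:factor}
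\frac{\E\|x^r-\one\otimes x^\infty\|}{\sqrt n}\le C\,(D_0+C')\,p^r.
\end{equation}
Here $C$ may depend only on $\mu,L,\lambda,p$. The constant $C'$ may also depend on the network, the dimension, and the noise parameters, but not on the objectives. Uniformity of $C$ is needed for the question to be meaningful, because Definition~\ref{def:model} allows finite termination on a fixed quadratic instance.

\begin{theorem}\label{thm:main}
Let $0<\mu<L$, $\lambda\in[0,1)$, and $\epsilon_i,\delta_i>0$.
\begin{enumerate}
\item For every $p\in(\rho,1)$, Algorithm~\ref{alg} has factor $p$ with the fixed number of local updates
\[
\tau_r=\Bigl\lceil\frac K2\ln\frac{4K}{p-\rho}\Bigr\rceil.
\]
\item Algorithm~\ref{alg} has factor $\rho$ with
\[
\tau_r=\Bigl\lceil\frac K2\ln\frac{4K(r+1)(r+2)}\rho\Bigr\rceil.
\]
\item No gossip method has a factor smaller than $\rho$.
\end{enumerate}
In the first two cases, the same rates hold almost surely and in root mean square, the infinite transcript is $\epsilon_i$-DP at every agent $i$, and \eqref{eq:accuracy} holds.
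\end{theorem}

\begin{proof}
We have $|\theta|=(K-1)/(K+1)\le e^{-2/K}$. In the first case, the product in \eqref{eq:path} is therefore at most $p^{r+1}$. In the second, it is at most
\[
\rho^{r+1}\prod_{j\ge0}\Bigl(1+\frac1{(j+1)(j+2)}\Bigr)\le e\rho^{r+1}.
\]
Theorems~\ref{thm:conv} and~\ref{thm:dp} give all the claims about Algorithm~\ref{alg}.

Suppose that a gossip method has factor $p$. Take the instance of Theorem~\ref{thm:gossip} for a given $R$, and multiply its linear term $c$ by $t>0$. This multiplies $x^\star$ and $D_0$ by $t$, preserves \eqref{eq:lower}, and leaves $C'$ unchanged. Comparing \eqref{eq:lower} with \eqref{eq:factor} and letting $t\to\infty$ gives
\[
(1-\rho)\rho^{R+1}\le\sqrt{8\kappa}\,Cp^R.
\]
Since this holds for every $R$, we conclude that $p\ge\rho$.
\end{proof}

We now compare this result with~\cite{source}, using the notation of that paper for its parameters. Its Theorem~2 requires $p$ to exceed the spectral radius of a nonnegative matrix whose first diagonal entry is
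\[
1-2\alpha\mu+\alpha^2L^2\ge1-\kappa^{-2}.
\]
It therefore certifies no factor below $1-\kappa^{-2}$ on any network. The algorithm there also sends two vectors per round, whereas Algorithm~\ref{alg} sends one.

The budget formula in~\cite[Theorem 3]{source} forces the initial Laplace scale of the tracker noise to satisfy $d_{y,i}>\sqrt d\,\delta_i/\epsilon_i$. The total tracker noise of agent $i$ then has second moment greater than $2d^2\delta_i^2/\epsilon_i^2$, compared with $d(d+1)\delta_i^2/\epsilon_i^2$ here. Both noises have covariance proportional to the identity. On every quadratic instance, the limiting mean-square error of Algorithm~\ref{alg} is thus smaller by a factor greater than $2d/(d+1)$ at equal certified budgets.

\section{Numerical Comparison}

We evaluate the bounds on the four-dimensional hypercube with $\kappa=100$. In this case $\chi=4$, $\rho=19/21$, $\theta=2/3$, and $K=5$. Table~\ref{tab} lists $\ln10/\ln(1/p)$, the asymptotic number of rounds per decimal digit of accuracy. The entries are computed from the formulas and are not simulation results. For the two dual methods we use the standard guarantees $p=(1-1/\sqrt{\kappa\chi})^{1/2}$ and $p=1-1/\sqrt{\kappa\chi}$, respectively.

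\begin{table}[h]
\centering
\caption{Communication rounds per digit for $\kappa=100$, $\chi=4$}
\label{tab}
\begin{tabular}{lr}
\hline
Bound & Rounds\\
\hline
Private gradient tracking, as certified in~\cite{source} & $>23{,}000$\\
Nesterov's method on the dual~\cite{scaman} & $89.8$\\
Triple momentum~\cite{tmm} on the dual & $44.9$\\
Algorithm~\ref{alg} with $\tau_r=30$ & $23.03$\\
Message-passing lower bound (Theorem~\ref{thm:cube}) & $>23.00$\\
\hline
\end{tabular}
\end{table}

With thirty local updates per round, Algorithm~\ref{alg} is within $0.2\%$ of the best worst-case count that any message-passing method can achieve on this network.

\section{Conclusions}

The optimal convergence factor of gossip methods with local updates is $(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$. It is attained by a tracking algorithm that sends one vector per round and is purely DP over an infinite horizon under affine adjacency. The optimality concerns communication rounds; we have not minimized the number of gradient evaluations. For message-passing methods on hypercubes, our upper and lower exponents differ by a factor of at most $1+1/(3(\kappa^2-1))$, and we leave this remaining gap open.

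\begin{thebibliography}{99}

\bibitem{nedic}
A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, 2017.

\bibitem{proxskip}
K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!'' in \emph{Proc. ICML}, 2022.

\bibitem{led}
S. A. Alghunaim, ``Local exact-diffusion for decentralized optimization and learning,'' arXiv:2302.00620, 2023.

\bibitem{liu}
J. Liu, N. Bastianello, W. Xu, D. W. C. Ho, and K. H. Johansson, ``Variance reduction for decentralized stochastic optimization with multiple local updates,'' arXiv:2610.41927, 2026.

\bibitem{wang}
Z. Wang and Y. Wang, ``Local updates in distributed optimization: Provable acceleration and topology effects,'' arXiv:2601.03442, 2026.

\bibitem{ding}
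T. Ding, S. Zhu, J. He, C. Chen, and X. Guan, ``Differentially private distributed optimization via state and direction perturbation in multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 2, 2022.

\bibitem{source}
M. Maithripala, C. Qiu, and Z. Lin, ``Communication-efficient differentially private gradient tracking for distributed optimization via local updates,'' arXiv:2610.04854, 2026.

\bibitem{scaman}
K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{kovalev}
D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{tmm}
B. Van Scoy, R. A. Freeman, and K. M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Syst. Lett.}, vol. 2, no. 1, 2018.

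\bibitem{giselsson}
P. Giselsson and S. Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 2, 2017.

\bibitem{fedsplit}
R. Pathak and M. J. Wainwright, ``FedSplit: An algorithmic framework for fast federated optimization,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{arjevani}
Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NIPS}, 2015.

\bibitem{ghadimi}
E. Ghadimi, I. Shames, and M. Johansson, ``Multi-step gradient methods for networked optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 61, no. 21, 2013.

\bibitem{lessard}
L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, no. 1, 2016.

\bibitem{tian}
Q. Tian, L. Chai, and J. Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.

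\bibitem{chaudhuri}
K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, 2011.

\bibitem{nozari}
E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private distributed convex optimization via functional perturbation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, no. 1, 2018.

\bibitem{zhang}
S. Zhang, W. Wu, Z. Li, J. Chen, and T. T. Georgiou, ``Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.

\bibitem{wu}
W. Wu, J. Chen, M. R. Jovanovi\'c, and T. T. Georgiou, ``Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm,'' arXiv preprint, 2024.

\bibitem{muthu}
S. Muthukrishnan, B. Ghosh, and M. H. Schultz, ``First- and second-order diffusive methods for rapid, coarse, distributed load balancing,'' \emph{Theory Comput. Syst.}, vol. 31, 1998.

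\bibitem{nesterov}
Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
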